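# The Resolution of the Fermionic Replica Method: a Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the level statistics of an $N\times N$ random Hamiltonian is fixed by its fermionic replica generating functions, known exactly at all energies for up to $M=o(N)$ replicas. For the GOE, GUE and GSE, and for every Dyson index $\beta>0$, we construct ensembles with exactly the same generating functions and a prescribed spectrum in one mesoscopic window. The window lies at a given bulk energy and spans of order $L=(N/M)^\kappa$ level spacings, for any $\kappa<1/2$. Any law of at most $L$ levels can be imposed there, up to an error that vanishes in total variation. Conversely, for $M\ge2$ the generating functions fix the density of levels in bulk windows much longer than $(N/M)^{1/2}\log^2N$ spacings. The exponent $1/2$ is therefore optimal when $N/M$ is a power of $N$. The construction also hides an almost empty window in the spectrum of a fixed number of grains joined by contacts of low rank.

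## I. Introduction

The oscillations of level correlations in disordered metals were first calculated by supersymmetry [1,2], and for a long time they seemed inaccessible to replicas [3]. Kamenev and Mézard [4,5] and Yurkevich and Lerner [6] recovered them from the generating functions

$$Z(E_1,\dots,E_n)=\Big\langle\prod_{i=1}^n\det(E_i-H)\Big\rangle . \tag{1}$$

These are evaluated for a large system at integer $n$ and then continued to $n=0$. Ref. [5] treats the three classical ensembles at energy differences $\omega$ much larger than the level spacing $\Delta$. It finds a set of harmonics that depends only on the symmetry. It also suggests that an exact integration of the $\sigma$-model would extend the result to all $\omega$.

Zirnbauer [7] stressed that the continuation is not unique and that the saddle point evaluation fails once $n$ is large compared with $N$. Exact replica calculations were later made by continuing Painlevé and Toda equations in $n$ [8,9]. Non-uniqueness of an analytic function does not by itself show that the data (1) are insufficient, since a competing answer must come from a probability law on real spectra. The closest example of such a law that we know is Tao's alternative circular unitary ensemble [10]; see also [11,12]. It shares the low moments of the characteristic polynomial with the CUE. It rests on a quadrature rule for the squared Vandermonde determinant, and its levels lie on a lattice.

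Here we determine, at the level of exponents, the scale below which the data (1) leave the spectrum free. An *ensemble* is a law of $N$ real levels. The Gaussian ensemble has density proportional to

$$\prod_{i<j}|x_i-x_j|^\beta\,\exp\Big(-\frac{\beta N}{4}\sum_jx_j^2\Big), \tag{2}$$

and its limiting level density is $\rho(x)=\sqrt{4-x^2}/2\pi$. For $\beta=1,2,4$ an ensemble defines a random matrix with Haar distributed eigenvectors, Kramers pairs being counted once. We call an ensemble *$M$-equivalent* to (2) if it has the same functions (1) for all $n\le M$ and all complex energies. Fix $\beta>0$ and $\mu\in(-2,2)$, and put

$$I=[\mu-L/N,\ \mu+L/N].$$

**Theorem 1.** *Let $1\le M=o(N)$, $0<\kappa<1/2$ and $L=(N/M)^\kappa$. For each $N$ let $\mathcal X$ be any random configuration of at most $L$ points in $I$. There are ensembles $\langle\cdot\rangle'$, $M$-equivalent to (2) and with all moments finite, and numbers $\eta_N\to0$, such that*

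$$\big|\langle F\rangle'-\langle F(\mathcal X)\rangle\big|\le\eta_N\Big(\langle F(\mathcal X)^2\rangle^{1/2}+\langle F^2\rangle^{1/2}\Big) \tag{3}$$

*for every real function $F$ of the levels in $I$. The last average is taken in (2).*

**Theorem 2.** *Let $2\le M=o(N)$ and $(N/M)^{1/2}\log^2N\ll L\ll N$. In any ensemble $M$-equivalent to (2), the number of levels in $I$ divided by $L$ tends to $2\rho(\mu)$ in probability.*

The proof of Theorem 1 shows that no linear combination of products of $M$ determinants, normalized in $L^1$, notices a certain replacement of the levels. We first find rank-one perturbations that act very strongly near $\mu$ but have bounded entropy cost. As in the Mermin–Wagner argument [13], this is done by spreading the deformation over many scales. A logarithmic integral, as in Krein's criterion for the moment problem [14], turns the entropy bound into insensitivity to smooth perturbations. A Padé construction then supplies a smooth perturbation that makes the characteristic polynomial exponentially small in $I$ and keeps its roots real. The roots in $I$ can then be moved freely. Finally, a separation argument makes the matching exact. Theorem 2 is a local estimate of Erdős–Turán type [15].

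Section II proves the insensitivity. Section III proves the two theorems and applies them to the classical ensembles and to granular samples. Section IV discusses their scope. The entropy is computed in the Appendix.

## II. Generating functions under perturbations of the spectrum

### A. Preliminaries

Let $\mathcal P_M$ be the space of real symmetric polynomials of degree at most $M$ in each level. Equivalently, these are the polynomials of total degree at most $M$ in the coefficients of $D_x(z)=\prod_j(x_j-z)$. Hence $M$-equivalence means equality of all averages on $\mathcal P_M$. We call $P\in\mathcal P_M$ *normalized* if $\langle|P|\rangle\le1$ in (2).

For $r\in\mathbb C^N$, let $P(x;r)$ be the value of $P$ at the roots of

$$D_x(z)\Big(1+\sum_j\frac{r_j}{x_j-z}\Big). \tag{4}$$

It has degree at most $M$ in $r$. Its homogeneous parts are denoted by $P_k(x;r)$.

We write $b=\beta/2$, $a=1/M$ and $\Lambda=N/M$. In proving Theorem 1 we may assume $a\to0$: replace $M$ by $\max(M,\lceil\log N\rceil)$ and increase $\kappa$ slightly. Constants $C$ depend only on $\beta,\mu,\kappa$ unless stated otherwise.

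Let $s_N(z)=N^{-1}\sum_j(x_j-z)^{-1}$ and $m(z)=\int\rho(x)(x-z)^{-1}dx$. We use the local law of Bourgade, Mody and Pain (Ref. [16], Theorem 1.1 and Remarks 1.2, 1.3). For $E$ in a neighborhood of $[-2,2]$, $0<y\le y_0$ and $q\ge1$,

$$\|s_N(E+iy)-m(E+iy)\|_q\le\frac{C_q}{Ny}, \tag{5}$$

with $C_q=C\sqrt q$ when $|E|\le2+y$. We also use the standard tail bound $\Pr(\max|x_j|>t)\le Ce^{-Nt^2/C}$, valid for $t>2$ bounded away from $2$.

Integration by parts in (2) gives $\langle s_N^2+zs_N+1\rangle=N^{-1}(1-2/\beta)\langle s_N'\rangle$. With (5), this yields $|\langle s_N\rangle-m|\le C/N+C/(Ny)^2$ in the bulk.

Put $\mathcal N(\varphi)=\sum_j\varphi(x_j)-N\int\varphi\rho$. Suppose that $\varphi$ is supported in an interval of length $d\le1$ and that $|\varphi^{(k)}|\le d^{-k}$ for $k\le3$. The Helffer–Sjöstrand formula, with an extension satisfying $|\bar\partial\tilde\varphi|\le Cy^2/d^3$, gives

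$$\|\mathcal N(\varphi)\|_q\le C_q,\qquad |\langle\mathcal N(\varphi)\rangle|\le C\Big(d+\frac1{Nd}\Big). \tag{6}$$

The second bound is for supports in the bulk. For $d$ of order one, both hold without any restriction on the support.

### B. Rank-one perturbations

A *profile* is a positive function

$$\chi(u)=\frac{\alpha}{1+u^2}+f(u),\qquad\int\chi=\pi,$$

where $1/2\le\alpha\le2$ and $f\in C^{12}$ is supported in $[-1,1]$. With $\tilde a=a/\sqrt{4-\mu^2}$ we associate to it

$$c(x)=\alpha\,c_{\rm L}(x)+\frac{f((x-\mu)/a)}{\pi a\rho(x)},\qquad c_{\rm L}(x)=\frac{2\tilde a(1+\tilde a)}{(x-\mu)^2-\tilde a^2(x^2-4)}. \tag{7}$$

For large $N$ we have $c>0$. Also $\int c\rho=1$ and $a\,c(\mu+au)\to\chi(u)/\pi\rho(\mu)$.

Let $\gamma_j$ be independent Gamma variables of shape $b$ and unit scale. Define weights

$$w_j=\frac{c(x_j)\gamma_j}{NbW},$$

where $W$ is fixed by $\sum_jw_j=1$. For real $t$, let $x^t$ be the roots of (4) with $r=tw$. They are the eigenvalues of a rank-one perturbation, so they are real. Put $t_0=(2-|\mu|)/4$.

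The next two lemmas are proved in the Appendix. The function $\mathcal E_\chi$ is defined there in Eq. (A8).

**Lemma 1.** *For each profile there are events $\mathcal G\subset\{W\le2\}$ with $\Pr(\mathcal G)\to1$, and random variables $\ell_t$ for $|t|\le t_0$, such that*

$$\langle F(x^t)e^{-\ell_t}\rangle=\langle F(x)\rangle\quad\text{for all symmetric }F\ge0. \tag{8}$$

*The quantity $e_N(\tau)=\langle1_{\mathcal G}(\ell_{a\tau}+\ell_{-a\tau})\rangle$ is at most $C_\chi\log^2(2+|\tau|)$. If $\tau_N\to\tau$, then*

$$\limsup_N e_N(\tau_N)\le2\sup|\mathcal E_\chi|+C\log(2+|\tau|).$$

**Lemma 2.** *There are constants $h_0\in(0,1/2]$ and $C_*$ with the following property. One can find a smooth profile $\chi_0$, with $T=\chi_0(0)$ arbitrarily large, and $\varepsilon>0$, such that*

$$\chi_\psi(u)=\nu_\psi^{-1}\chi_0(u)\big(1+\psi(u/\varepsilon)\big)$$

*is a profile with $\sup|\mathcal E_{\chi_\psi}|\le C_*$ whenever $\psi\in C^{12}$ is supported in $[-1,1]$ and $\|\psi\|_{C^2}\le h_0$. The normalizing constant satisfies $\nu_\psi\le2$, and $\|T/\chi_0(\varepsilon\,\cdot)\|_{C^{14}[-1,1]}\le2$.*

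The point is that $C_*$ does not depend on $T$.

**Proposition 1.** *For each profile $\chi_\psi$ of Lemma 2 and each $B\ge2$,*

$$\limsup_N\ \sup_{P\text{ normalized}}\Pr\Big(W>2\ \text{ or }\max_{t\in\mathbb C,\,|t|\le a}|P(x;tw)|>B\Big)\le\frac C{\log B}.$$

*Proof.* Put $t(v)=t_0\sin(av/t_0)$ and $\Phi(v)=P(x;t(v)w)$. This is a trigonometric polynomial of exponential type at most $Ma/t_0=1/t_0$. Thus $\log|\Phi(v+iy)|$ is bounded by $|y|/t_0$ plus the Poisson integral of $\log^+|\Phi|$. Applying the area mean value inequality to $\log^+|\Phi|$ on unit discs, we get

$$\log^+\max_{|v|\le2}|\Phi|\le C+C\int_{\mathbb R}\frac{\log^+|\Phi(v)|}{1+v^2}\,dv .$$

For small $a$, the image of the disc $|v|\le2$ covers $|t|\le a$. For real $t$,

$$\log^+|P(x^t)|\le|P(x^t)|e^{-\ell_t}+\ell_t^+,\qquad \ell_t^+\le\ell_t+\ell_{-t}+e^{-\ell_t}+e^{-\ell_{-t}}.$$

By (8), $\langle1_{\mathcal G}\log^+|\Phi(v)|\rangle\le3+e_N(t(v)/a)$. Since $|t(v)/a|\le|v|$ and $t(v)/a\to v$, Lemma 1 and the reverse Fatou lemma give

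$$\limsup_N\sup_P\Big\langle1_{\mathcal G}\log^+\max_{|t|\le a}|P(x;tw)|\Big\rangle\le C.$$

Markov's inequality finishes the proof. ∎

### C. Replacing the levels in the window

Take $\mathcal X$ independent of $x$ and $\gamma$. Fix $\varepsilon>0$ and use the coordinate $\xi=(x-\mu)/\varepsilon a$. The window is then $|\xi|\le h$, with $h=L/\varepsilon\Lambda$. Let $\mathcal F$ be the $\sigma$-field generated by $x$, by $\mathcal X$, and by the $\gamma_j$ with $x_j\notin I$.

**Lemma 3.** *On an event in $\mathcal F$ of probability tending to one, $I$ contains at most $CL$ of the $x_j$, and there is an $\mathcal F$-measurable $r\in\mathbb R^N$ with the following properties. The roots $x'$ of (4) are real, those in $I$ form exactly $\mathcal X$, and*

$$Nr_j=\gamma_jV(\xi_j)\quad(x_j\notin I),\qquad N|r_j|\le e^{-L}\quad(x_j\in I).$$

*Here $V$ is $\mathcal F$-measurable, is supported in $h<|\xi|\le1/2$, and satisfies $\|V\|_{C^{14}}\le C$ with $C$ independent of $\varepsilon$.*

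*Proof.* Choose $\theta\in(0,1)$ and $\kappa'$ with $\kappa<\kappa'<\theta/(1+\theta)$. This is where $\kappa<1/2$ is used. Put $n=\lfloor\Lambda^{\kappa'}\rfloor$ and $Y=K_\theta n^{1/\theta}$, with $K_\theta$ a large constant. For some $\sigma>0$ and large $N$,

$$Y^{1+\theta}\le\Lambda^{1-2\sigma},\qquad hY+nhY^{1-\theta}\le\Lambda^{-\sigma},\qquad L=o(n). \tag{9}$$

We use (6) with large $q$, concentration of Gamma sums, and a union bound over a grid. With probability tending to one, every interval of length $l\ge\Lambda^{\sigma-1}$ in $h<|\xi|\le1$ satisfies

$$l/C\le(\varepsilon\Lambda)^{-1}\sum_{\xi_j\text{ in the interval}}\gamma_j\le Cl. \tag{10}$$

By (5) we may also assume $|s_N(\mu+iL/N)|\le C$. In particular, at most $CL$ levels have $|\xi_j|\le2h$.

*Step 1: a sampling inequality.* Let $y_j=1/\xi_j$. Let $\Omega(y)$ be $e^{-3|y|^\theta/2}$ times a cutoff with bounded derivatives, equal to one on $3\le|y|\le2Y$ and supported in $2\le|y|\le3Y$. Define

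$$(p,q)=\sum_j\Omega_j\,p(y_j)q(y_j),\qquad\Omega_j=\frac{\gamma_j\Omega(y_j)}{\varepsilon\Lambda}.$$

We claim that every real polynomial $q$ of degree less than $n$ satisfies

$$S:=\max_{y\in\mathbb R}|q(y)|e^{-|y|^\theta}\le C\,(q,q)^{1/2}. \tag{11}$$

The Phragmén–Lindelöf principle gives

$$\log|q(z)/S|\le\operatorname{Re}(-iz)^\theta/\cos(\pi\theta/2)$$

in the upper half-plane, and the reflected bound in the lower one. Cauchy's estimate on discs of radius $|y|^{1-\theta}/2$ then yields

$$|q^{(k)}(y)|\le C_kS\,|y|^{k(\theta-1)}e^{|y|^\theta}\qquad(|y|\ge1). \tag{12}$$

For $|y|\ge n^{1/\theta}$, Chebyshev's growth bound gives $|q(y)|\le Se^n(2|y|/n^{1/\theta})^n$. So the maximum in (11) is attained at a point $y_*$ with $|y_*|\le Y$.

Suppose $|y_*|\ge4$. By (12), $|q|e^{-|y|^\theta}\ge S/2$ on an interval of length $|y_*|^{1-\theta}/C$ around $y_*$. In the variable $\xi$ its length is at least $|y_*|^{-1-\theta}/C$, so (10) applies by (9). Hence

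$$(q,q)\ge S^2e^{|y_*|^\theta/2}|y_*|^{-1-\theta}/C\ge S^2/C.$$

The functions $q/S$ with $|y_*|\le4$ form a normal family of entire functions with no zero limit. For these, $|q|\ge S/C$ on a subinterval of $[3,4]$ of length $1/C$, and (10) again gives (11).

*Step 2: a zero of high order.* Let $p$ be the polynomial of degree less than $n$ such that $(p,q)=q(0)$ for all $q$ of degree less than $n$. By (11), $(p,p)=p(0)\le C(p,p)^{1/2}$. So $p$ satisfies (12) with $S\le C$. Set

$$A(z)=1-\sum_j\frac{\Omega_jp(y_j)}{1-zy_j}=1-\sum_j\frac{\Omega_j\,\xi_j\,p(y_j)}{\xi_j-z}.$$

By the definition of $p$, the function $A$ vanishes to order at least $n$ at $z=0$. It is bounded by $C$ for $|z|\le1/6Y$. Moreover

$$A(1/v)=-\sum_j\frac{\Omega_j\,y_j\,p(y_j)}{v-y_j}.$$

Let $J$ be the number of poles of this function, which is also its number of zeros on the sphere. The residues change sign at most $n$ times. So there are at least $J-1-n$ real zeros between consecutive poles, and these have $|z|\ge1/3Y$. Together with the $n$ zeros at $z=0$, this accounts for all zeros but at most one. The last one is real by conjugation symmetry. Thus all zeros of $A$ are real, and $n'\in\{n,n+1\}$ of them lie in the window.

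*Step 3: the replacement.* Let $\pi_A$ be the monic polynomial with these $n'$ zeros. Let $\pi_0$ be the one whose zeros are the $n_0\le CL$ original levels in the window. Let $\pi_1$ be monic of degree $n'+n_0$, with zeros at $\mathcal X$ and its remaining zeros in $(h,2h]$. Put $\Pi=\pi_1/\pi_A\pi_0$.

The product of $D_x$ with $A\Pi$ is a polynomial of the form (4). Its roots are real, and those in the window form $\mathcal X$. Its residues outside the window are as stated, with

$$V(\xi)=-\xi\,\Omega(y)p(y)\Pi(\xi),\qquad y=1/\xi.$$

For complex $|y|\le4Y$, (9) gives $|\log\Pi|\le Cnh|y|\le C\Lambda^{-\sigma}|y|^\theta$. With (12), the first fourteen $y$-derivatives of $\Omega p\Pi$ are therefore $O(e^{-|y|^\theta/4})$. Since $\partial_\xi=-y^2\partial_y$, we obtain $\|V\|_{C^{14}}\le C$.

In the window, the maximum principle on $|z|\le1/6Y$ gives $|A/\pi_A|\le C(12Y)^{n'}$. For $x_j\in I$ it follows that

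$$N|r_j|\le CL\,3^{n_0}(36hY)^{n'}\prod_{x_i\in I,\ i\ne j}\frac h{|\xi_i-\xi_j|}. \tag{13}$$

By (9), it remains to show that these products are at most $e^{CL}$.

*Step 4: close levels.* Let $q_j$ be the average, over $x\in I$, of the factor by which (2) changes when $x_j$ is replaced by $x$. Exchanging $x$ and $x_j$ in the integral gives

$$\Big\langle\sum_{x_j\in I}q_j\Big\rangle=\langle n_0\rangle\le CL.$$

So all these $q_j$ are at most $L^2$, with probability tending to one.

We bound $\log q_j$ from below by Jensen's inequality. The Gaussian weight contributes $O(L)$. A level with $|\xi_i|\le2h$ contributes at least $\beta\log(h/|\xi_i-\xi_j|)-\beta$, which is at least $-C$. For any other level, with $z=\mu+iL/N$,

$$\log\Big|\frac{x_i-x}{x_i-x_j}\Big|=(x_j-x)\operatorname{Re}\frac1{x_i-z}+O\Big(\frac LN\operatorname{Im}\frac1{x_i-z}\Big).$$

These terms sum to $O(L)$, because $|s_N(z)|\le C$ and only $O(L)$ levels are omitted. The logarithm of the product in (13) is thus at most $CL$. ∎

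### D. Insensitivity to the replacement

**Proposition 2.** *For every $\eta>0$ there is $\varepsilon>0$ such that the following holds for large $N$. For each normalized $P\in\mathcal P_M$, with probability at least $1-\eta/2$, the configuration $x'$ of Lemma 3 exists and $|P(x')-P(x)|\le\eta$.*

*Proof.* Take $\chi_0,T,\varepsilon$ from Lemma 2. We randomize the profile by setting

$$\psi(\xi)=h_1\vartheta(\xi)\sum_{k\in\mathbb Z}(1+|k|)^{-14}g_k\,e_k(\xi).$$

Here the $g_k$ are independent standard normal variables, and $e_k$ is the real trigonometric basis on $[-1,1]$. The smooth cutoff $\vartheta\ge0$ is supported in $[-1,1]$ and equals one on $[-1/2,1/2]$. Almost surely $\psi\in C^{12}$. Fix $h_1$ so that $\|\psi\|_{C^2}\le h_0$ with probability at least $15/16$.

Let $c_\psi$ correspond to $\chi_\psi$ through (7), and put

$$v_j=\frac{a\nu_\psi c_\psi(x_j)\gamma_j}{Nb}=\Big(a\,c_{\psi=0}(x_j)+\frac{\chi_0(\varepsilon\xi_j)\psi(\xi_j)}{\pi\rho(x_j)}\Big)\frac{\gamma_j}{Nb}.$$

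Thus $v=\nu_\psi Waw$. Let $\mathcal S$ be the event that $\|\psi\|_{C^2}\le h_0$ and $|P_k(x;v)|\le4^kB$ for all $k$. We apply Cauchy's estimate to Proposition 1, integrate over $\psi$, and use Markov's inequality. This gives $\Pr(\mathcal S\mid\mathcal F)\ge7/8$ outside an event of probability $C/\log B+o(1)$, uniformly in $P$.

Condition on $\mathcal F$ outside this event, and assume the conclusion of Lemma 3. For $0\le\lambda\le1$ and a small constant $\lambda_0$, make the shifts

$$\psi\mapsto\psi+\lambda\lambda_0\,\frac{\pi b\,T\rho(\mu+\varepsilon a\xi)}{\chi_0(\varepsilon\xi)}\,V(\xi),\qquad \gamma_j\mapsto\gamma_j+\lambda\lambda_0\,\frac{NbT\,r_j}{a\nu_\psi c_\psi(x_j)}\quad(x_j\in I).$$

The second shift is made only when $\|\psi\|_{C^2}\le h_0$. In that case $v$ becomes exactly $v+\lambda\lambda_0Tr$, since $V$ vanishes in the window.

By the Cameron–Martin formula, the first shift changes the law by at most $C\lambda_0$ in total variation. The second changes it by at most $CL(CTe^{-L})^{\min(b,1)}=o(1)$. Choose $\lambda_0$, independently of $T$, so that the total is at most $1/8$.

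By Fubini's theorem there is then a vector $v$ for which

$$|P_k(x;v+\lambda\lambda_0Tr)|\le4^kB\quad\text{for all }k$$

on a set of $\lambda$ of measure at least $1/2$. By Pólya's inequality [17], a monic polynomial of degree $k\ge1$ has supremum at least $2(|E|/4)^k$ in modulus on a real set $E$. The coefficient of $\lambda^k$ above is $(\lambda_0T)^kP_k(x;r)$. Therefore

$$|P(x')-P(x)|\le\sum_{k\ge1}|P_k(x;r)|\le B\sum_{k\ge1}\Big(\frac{32}{\lambda_0T}\Big)^k.$$

Choose first $B$ and then $T$ large. ∎

## III. Level statistics

### A. Exact matching: proof of Theorem 1

Fix $\eta\in(0,1)$ and take $x'$ from Proposition 2. It does not depend on $P$. Let $\mathcal A$ be the event that $x'$ exists and is bounded by a constant depending on $N$. We take this constant so large that the restriction costs probability at most $\eta/2$.

Consider the pairs of random variables $(\phi,\zeta)$ with

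$$0\le\phi\le1_{\mathcal A},\qquad\langle\phi\rangle\ge1-\eta,\qquad|\zeta|\le\eta.$$

They form a convex, weak-$*$ compact set. The linear functionals

$$P\mapsto\big\langle\phi\,(P(x')-P(x))+\zeta P(x)\big\rangle \tag{14}$$

therefore form a compact convex subset of the finite-dimensional dual of $\mathcal P_M$.

This subset contains zero. Otherwise some $P$ with $\langle|P|\rangle=1$ would make (14) strictly positive for every pair. But Proposition 2 allows the choice

$$\phi=1_{\mathcal A}1_{\{|P(x')-P(x)|\le\eta\}},\qquad\zeta=-\eta\operatorname{sign}P(x),$$

for which (14) is at most $\eta-\eta=0$.

Take a pair for which (14) vanishes identically, and define

$$\langle F\rangle'=\langle\phi_1F(x')\rangle+\langle\phi_0F(x)\rangle,\qquad\phi_1=(1-\eta)\phi,\quad\phi_0=1-(1-\eta)(\phi-\zeta).$$

We have $0\le\phi_1\le1$ and $0\le\phi_0\le2$. Also $\langle P\rangle'=\langle P\rangle$ on $\mathcal P_M$, which contains the constants. So this is a probability law, $M$-equivalent to (2), with all moments finite.

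Finally, $\langle\phi_0\rangle=\langle1-\phi_1\rangle\le2\eta$, and $x'$ restricted to $I$ equals $\mathcal X$ wherever $\phi_1>0$. The Cauchy–Schwarz inequality gives (3) with the constant $2\sqrt\eta$. We now let $\eta$ tend to zero slowly with $N$. ∎

### B. The classical ensembles and granular samples

Let $F$ be a product of level counts in intervals of length $O(1/N)$. By (6), $\langle F^2\rangle$ is bounded. So (3) gives convergence of correlation measures whenever the corresponding moments of $\mathcal X$ are bounded. The generating functions of each of the GOE, GUE and GSE are thus shared exactly by ensembles which near $\mu$ have any one of the following:

- Poisson statistics, with no oscillating term.
- A randomly shifted, equally spaced spectrum, with every harmonic present.
- The correlations of either of the other two Dyson classes.
- No levels in $I$.

The construction also applies at finite conductance. Let $\beta\in\{1,2,4\}$ and fix $K$. Consider

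$$\mathbf H=H_1\oplus\dots\oplus H_K+\mathsf C,$$

where the $H_i$ are independent Gaussian matrices. The contacts are described by a deterministic matrix $\mathsf C$ of the same symmetry class.

**Corollary.** *Let $M$ and $L$ be as in Theorem 1, and let $\operatorname{rank}\mathsf C=o(L)$. The $H_i$ can be replaced by independent invariant matrices so that the functions (1) of $\mathbf H$ are unchanged for $n\le M$, while the number of levels in $I$ falls from $(2K\rho(\mu)+o(1))L$ to at most $\operatorname{rank}\mathsf C$, with probability tending to one.*

*Proof.* At fixed eigenvectors, $\det(E-\mathbf H)$ is affine in each level of $H_1$. Average a product of at most $M$ such determinants over these eigenvectors and over the other grains. The real and imaginary parts of the result lie in $\mathcal P_M$. The grains can therefore be replaced one at a time by the ensemble of Theorem 1 with $\mathcal X=\emptyset$. By interlacing, $\mathsf C$ changes the number of levels in $I$ by at most its rank. ∎

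### C. Larger windows: proof of Theorem 2

Put $U(z)=\mathcal N(\log|z-\cdot|)$. In the ensemble (2), $U(E+iy_0)$ has bounded mean by (6) and the tail bound. It has Gaussian tails, because (2) is uniformly log-concave on ordered configurations. Integrating (5) vertically gives

$$\|U(z)\|_q\le C\sqrt q\,\log N\qquad\big(1/2N\le\operatorname{Im}z\le1,\ \ |\operatorname{Re}z|\le2+\operatorname{Im}z\big). \tag{15}$$

Hence $\langle e^{2U(z)}\rangle\le e^{C\log^2N}$. This is a two-replica average, so the same bound holds in every $M$-equivalent ensemble.

Consider such an ensemble. The mean value inequality on discs of radius $1/4N$ and Markov's inequality show that $U\le C\log^2N$ on $[-2,2]+i/N$, with probability tending to one. On the real axis $U(x)\le U(x+i/N)+1$. The function $U$ is subharmonic off $[-2,2]$ and vanishes at infinity. It follows that, for a suitable constant,

$$\mathcal H=C\log^2N-U\ge0$$

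everywhere. The function $\mathcal H$ is harmonic in the upper half-plane.

Fix $\lambda>0$ and set $d=\lambda L/N$ and $y=\min\{1,\max(d,M^{-1}\log^2N)\}$. We claim that, with probability tending to one,

$$\mathcal H(\mu+iy)\le C\log^2N. \tag{16}$$

Suppose $y=1$. By the Riesz representation on the sphere minus $[-2,2]$, $\mathcal H$ is a positive mixture of Green functions with real poles and of Poisson kernels. Each of these is at most $C$ times as large at $\mu+i$ as at infinity. This gives (16).

Suppose $y<1$, so that $M>\log^2N$. The average of $\sum_j(x_j/3)^k$ is matched for an even $k$ close to $\log^2N$, and it tends to zero in (2). So all levels lie in $[-3,3]$, with probability tending to one. Chebyshev approximation gives a polynomial $p$ of degree at most $M/2$ that differs from $\log|x-\mu-iy|$ on $[-3,3]$ by at most $Cy^{-1}e^{-My/C}\le1/N$. Outside this interval, $|p(x)|\le C|x|^{M/2}\log N$.

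By (15), the tail bound and $M=o(N)$, we have $\langle\mathcal N(p)^2\rangle\le C\log^2N$ in (2). Since $\mathcal N(p)^2\in\mathcal P_M$, the same holds in the equivalent ensemble. This proves (16).

Harnack's inequality and the gradient estimate for positive harmonic functions now give

$$|s_N-m|(\mu+id)\le\frac{C\,\mathcal H(\mu+id)}{Nd}\le\frac{Cy\log^2N}{Nd^2}\le C_\lambda\Big(\frac{\log^2N}L+\frac{N\log^4N}{ML^2}\Big)\to0.$$

The Herglotz functions $z\mapsto s_N(\mu+zL/N)$ thus converge in probability to the constant $m(\mu+i0)$ on the imaginary axis, and hence everywhere. Their measures converge vaguely to $\rho(\mu)\,dx$, which proves the theorem. ∎

## IV. Discussion of the results

A $\sigma$-model calculation takes the system size to infinity at a fixed number of replicas. The band width plays the role of the elastic scattering rate, and $N$ is of the order of its ratio to $\Delta$. For fixed or slowly growing $M$, the two theorems place the resolution of the generating functions at $N^{1/2+o(1)}$ spacings. This is the geometric mean of the spacing and the band width. The hidden window therefore reaches far into the regime $\omega\gg\Delta$ of Ref. [5].

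None of this contradicts the formulas of Ref. [5] for Gaussian disorder. It limits what can be gained by evaluating the generating functions more accurately. The matching is exact at finite $N$. It thus includes the full $\sigma$-model integral, the massive modes, and the sectors with other values of $\operatorname{Tr}\hat Q$ that are discussed there. Even with all these included, the data at $n=o(N)$ do not determine the set of harmonics, the level repulsion, or the presence of levels at $\mu$. A derivation of the correlations must use more information about the ensemble, such as a controlled dependence on non-integer $n$.

Our ensembles are obtained by a separation argument, and we do not claim that their matrix elements are independent. We have not estimated the rate at which $\eta_N$ vanishes. Two questions remain open. One is the factor of lower order between the two theorems. The other is whether arbitrary statistics can be imposed at almost all energies at once.

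## Appendix: Entropy of the rank-one perturbation

In parts 1 and 2, constants may depend on the profile unless stated otherwise. We write $\mathcal Cf(z)=\pi^{-1}\int f(u)(u-z)^{-1}du$ and $\Gamma=\mathcal C\chi$. Boundary values are taken from above, so that $\operatorname{Im}\Gamma=\chi$.

### 1. The change of measure

Let

$$g(z)=\sum_j\frac{w_j}{x_j-z},\qquad G(z)=\int\frac{c(x)\rho(x)}{x-z}\,dx,\qquad\delta=g-G.$$

With $G_\pm=-(1+\tilde a)/(z-\mu\pm\tilde a\sqrt{z^2-4})$, we have

$$c_{\rm L}=\frac{G_+-G_-}{\sqrt{z^2-4}},\qquad G=\alpha G_++a^{-1}\mathcal Cf\big((z-\mu)/a\big).$$

On $[-2,2]$ define $Q_t=|1+tG|^2$ and $c_t=c/Q_t$. Away from the support of the second term of (7),

$$Q_t=(1+tG)\big(1+tG-tc\sqrt{z^2-4}\big). \tag{A1}$$

This expression is even in the square root, so it continues $Q_t$ analytically across $\pm2$. For $|t|\le t_0$ and large $N$, $Q_t$ is positive on $\mathbb R$, and $G_t=G/(1+tG)$ is the Stieltjes transform of $c_t\rho$.

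In the bulk, the explicit form of $G$ shows that $-1/G-(x-\mu)$ is $O(a)$. Its $k$-th derivative is $O(a(a+|x-\mu|)^{-k})$, and $\operatorname{Im}(-1/G)$ is comparable to $a$. Hence $|t+1/G|$ is comparable to $a+|x-\mu-t|$. For $|x-\mu|\ge2t_0$, $\log Q_t$ is analytic and $O(t)$ in a fixed complex neighborhood. Put $d(x)=\min(1,\,a+|x-\mu|,\,a+|x-\mu-t|)$. We obtain

$$|(\log c_t)'|\le\frac Cd,\qquad|\partial_x^k\log Q_t|\le\frac C{d^k}\log\Big(1+\frac{|t|+a}d\Big)\quad(k\le3). \tag{A2}$$

Regard $(x,w)$ as the spectral data of a Jacobi matrix. Adding $t$ to its first diagonal entry gives the data $(x^t,w^t)$, with Stieltjes transform $g_t=g/(1+tg)$. By the Dumitriu–Edelman change of variables [18], the measure

$$\prod_{i<j}|x_i-x_j|^\beta\prod_jw_j^{b-1}\,dx\,dw$$

has a density in the Jacobi entries that depends only on the off-diagonal ones. This measure is therefore preserved. Relative to it, $(x,w)$ has the scaled Dirichlet density

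$$p_c(x,w)=\text{const}\cdot e^{-bN\sum x_j^2/2}\prod_jc(x_j)^{-b}\Big(\sum_j\frac{w_j}{c(x_j)}\Big)^{-Nb}.$$

The constant does not depend on $c$, and the marginal of $x$ is (2) for every positive $c$. So (8) holds with

$$\ell_t=\log p_c(x,w)-\log p_{c_t}(x^t,w^t).$$

Put $\bar x=\int xc\rho$, $\delta_1=\sum_jw_jx_j-\bar x$ and $S_t=\sum_jw_j^t/c_t(x_j^t)$. The sum of the squared levels increases by $2t(\bar x+\delta_1)+t^2$. The residue of $\sqrt{z^2-4}\,\log(1+tG)$ at infinity gives the sum rule

$$\int\rho\log Q_t=t\bar x+t^2/2,$$

which is of Killip–Simon type [19]. The extensive terms cancel, leaving

$$\frac{\ell_t}b=\underbrace{Nt\delta_1+N\log\frac{S_t}{S_0}}_{\ell_t^{(1)}}+\underbrace{\sum_j\log\frac{c_t(x_j^t)}{c_t(x_j)}}_{\ell_t^{(2)}}-\underbrace{\mathcal N(\log Q_t)}_{\ell_t^{(3)}}. \tag{A3}$$

To treat $S_t$, note that $1/\alpha c_{\rm L}$ is a quadratic polynomial and that $k=1/c-1/\alpha c_{\rm L}$ is supported in $|x-\mu|\le a$. Let $\tilde k$ be an almost analytic extension of $k$ on the scale $a$, with $|\bar\partial\tilde k|\le C|\operatorname{Im}z/a|^9$. It extends $1/c$, and through (A1) also $1/c_t$, to a neighborhood of the real axis. Direct algebra gives

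$$\frac{g_t-G_t}{c_t}=\frac\delta c-\frac{t\delta^2}{c\,(1+tg)}-\frac{t\sqrt{z^2-4}\;\delta}{1+tg}.$$

Apply $-(2\pi i)^{-1}\oint$ on a long rectangle that collapses onto the real axis. The left side gives $S_t-1$, and $\delta/c$ gives $S_0-1$. At infinity $\delta=-\delta_1z^{-2}+O(z^{-3})$. So the last term gives $-t\delta_1$, and the polynomial part of $1/c$ contributes nothing to the middle term. Stokes' theorem yields

$$S_t-S_0=-t\delta_1+J_t,\qquad J_t=-\frac2\pi\operatorname{Re}\iint_{\operatorname{Im}z>0}\bar\partial\tilde k\,\frac{t\delta^2}{1+tg}\,d^2z.$$

Since $\log s\le s-1$ and the terms containing $\delta_1$ are odd in $t$,

$$\ell_t^{(1)}+\ell_{-t}^{(1)}\le N(J_t+J_{-t})/S_0. \tag{A4}$$

### 2. Proof of Lemma 1

Write $t=a\tau$ and $z=\mu+a\zeta$, with $\zeta$ in a bounded set and $y=\operatorname{Im}\zeta\in(0,1]$. Then

$$aW\delta(z)=\frac1\Lambda\sum_j\frac{\gamma_j}b\,\varphi_z(x_j),\qquad\varphi_z(x)=a^2c(x)\Big(\frac1{x-z}-G(z)\Big),\qquad\int\varphi_z\rho=0.$$

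Split $\gamma_j/b$ into its mean $1$ and a centered part of variance $1/b$. By (6), applied on dyadic scales, the mean contributes $O(\Lambda^{-1}y^{-4})$ in $L^4$. Given $x$, the centered part is a sum of independent terms. It is $O(\Lambda^{-1/2}y^{-1})$ in $L^4$. Consequently

$$\|\sqrt\Lambda\,aW\delta\|_4\le Cy^{-4},\qquad\Lambda\langle(aW\delta)^2\rangle\to\frac{\Theta(\zeta)}{b\pi\rho(\mu)}, \tag{A5}$$

where

$$\Theta(\zeta)=\frac1\pi\int\chi^2\Big(\frac1{u-\zeta}-\Gamma(\zeta)\Big)^2du=(\mathcal C\chi^2)'-2\Gamma\,\mathcal C\chi^2+\frac{\Gamma^2}\pi\int\chi^2.$$

In the same way $W\to1$, $S_0\to1$ and $ag\to\Gamma$ in probability. Let $\mathcal G$ be the event that $W,S_0\in[1/2,2]$ and $a\operatorname{Im}g(\mu+ia)\ge\operatorname{Im}\Gamma(i)/2$.

*The first term.* On $\mathcal G$, Harnack's inequality gives $|\tau/(1+tg)|\le1/\operatorname{Im}(ag)\le C/y$. With (A5) and the bound on $\bar\partial\tilde k$, this shows that $\langle1_{\mathcal G}N|J_t|/S_0\rangle\le C$ uniformly in $\tau$. The same bounds justify passing to the limit under the integral. Applying Stokes' theorem once more, we find

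$$b\,\langle1_{\mathcal G}NJ_t/S_0\rangle\to\mathcal J_\chi(\tau):=-\frac1\pi\operatorname{Im}\int_{-2}^2\Big(\frac1\chi-\frac{1+u^2}\alpha\Big)\frac{\tau\Theta}{1+\tau\Gamma}\,du. \tag{A6}$$

*The second term.* We have $\ell_t^{(2)}=\int(\log c_t)'\,\varsigma_t\,dx$, where $\varsigma_t=\pi^{-1}\arg(1+tg)$ is the spectral shift function. It satisfies $|\varsigma_t|\le1$ and $\int|\varsigma_t|=|t|$. So (A2) gives $|\ell_t^{(2)}|\le C\log(2+|\tau|)$.

The Stieltjes transform of $\varsigma_t$ is $\log(1+tg)$. After rescaling, $\varsigma_t$ therefore converges weakly in probability. It follows that

$$\ell_t^{(2)}\to\frac1\pi\int_{\mathbb R}\arg(1+\tau\Gamma)\;d\log\frac\chi{|1+\tau\Gamma|^2}\quad\text{in }L^1. \tag{A7}$$

For $|u|\ge2$, every profile satisfies $-1/\Gamma=u+O(1)$ and $(1/\Gamma)'=O(1)$, and $\operatorname{Im}(-1/\Gamma)$ is comparable to one. The constants are absolute, because $1/2\le\alpha\le2$ and $\|f\|_1\le3\pi$. In this region the logarithmic derivative in (A7) is $O(|u|^{-1}+(1+|u-\tau|)^{-1})$. The region thus contributes at most $C\log(2+|\tau|)$, with $C$ independent of the profile. We define

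$$\mathcal E_\chi(\tau)=\mathcal J_\chi(\tau)+\frac b\pi\int_{-2}^2\arg(1+\tau\Gamma)\;d\log\frac\chi{|1+\tau\Gamma|^2}. \tag{A8}$$

*The third term.* Decompose $\log Q_t$ according to the dyadic values of $d(x)$, and use (A2) and (6). This gives

$$\|\ell_t^{(3)}\|_2\le C\log^2(2+|\tau|),\qquad|\langle\ell_t^{(3)}\rangle|\le C(|t|+a)\log\frac2{|t|+a}+\frac{C\log(2+|\tau|)}\Lambda.$$

Since $\Pr(\mathcal G)\to1$, the average $\langle1_{\mathcal G}\ell_t^{(3)}\rangle$ tends to zero for bounded $\tau$.

All three limits also hold along $\tau_N\to\tau$. Lemma 1 follows from (A3) and (A4). ∎

### 3. Proof of Lemma 2

Let $\chi$ be a smooth profile with $1/2<\alpha<2$. Let $\chi^\varepsilon$ be $\chi(u)(1+\psi(u/\varepsilon))$, normalized, where $\psi$ is as in the lemma. The normalizing constant is $1+O(\varepsilon)$. We claim that

$$\sup_\tau|\mathcal E_{\chi^\varepsilon}(\tau)-\mathcal E_\chi(\tau)|\le C\|\psi\|_{C^2}^2+o(1)\qquad(\varepsilon\to0), \tag{A9}$$

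uniformly in $\psi$, with $C$ independent of $\chi$.

Eq. (A8) is the integral of a one-form along the curve $u\mapsto(u,\Gamma,\mathcal C\chi^2)$, $|u|\le2$. On compact subsets of $\operatorname{Im}\Gamma>0$, its coefficients and their derivatives are bounded uniformly in $\tau$, because $|\tau/(1+\tau\Gamma)|\le1/\operatorname{Im}\Gamma$. The parameters $\alpha$ and $\int\chi^2$ change by $O(\varepsilon)$.

Put $\Psi_1=\mathcal C\psi$ and $\Psi_2=\mathcal C(2\psi+\psi^2)$. They satisfy

$$|\Psi_i(s)|\le\frac{C\|\psi\|_{C^2}}{1+|s|},\qquad|\Psi_i'(s)|\le\frac{C\|\psi\|_{C^2}}{1+s^2}.$$

The commutator of $\mathcal C$ with multiplication by $\chi$ or $\chi^2$ has a smooth kernel. So the pair $(\Gamma,\mathcal C\chi^2)$ changes by

$$\big(\chi(0)\Psi_1(u/\varepsilon),\ \chi(0)^2\Psi_2(u/\varepsilon)\big),$$

up to an error of order $\varepsilon\log(1/\varepsilon)$ in supremum norm and total variation. In the limit, the curve acquires a closed loop at $u=0$. The change in $\mathcal E$ tends to the integral around this loop, uniformly in $\tau$ and $\psi$.

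On the loop, $\Gamma=\Gamma(0)+\chi(0)\Psi_1$. Put $K_\tau=\tau\chi(0)/(1+\tau\Gamma)$. The part of (A6) containing $1/\alpha$ contributes a multiple of $\oint K_\tau\,d\Psi_2$, which vanishes by Cauchy's theorem in the upper half-plane. What remains is

$$\frac b\pi\oint\arg(1+\tau\Gamma)\Big(\frac{d\psi}{1+\psi}-2\operatorname{Re}(K_\tau\,d\Psi_1)\Big)-\frac1\pi\operatorname{Im}\oint\frac{K_\tau\,d\Psi_2}{1+\psi},$$

where $\psi=\operatorname{Im}\Psi_1$.

Choose $h_0$ so that $|\Psi_1|\le1/2$. On this disc $|K_\tau|\le2$. The coefficients are therefore Lipschitz functions of $\Psi_1$, with a constant independent of $\chi$ and $\tau$. Constant coefficients integrate to zero, and the loop has length $O(\|\psi\|_{C^2})$. This proves (A9).

Now start from $\chi=1/(1+u^2)$, for which $\mathcal E_\chi$ is bounded. Apply the step $n$ times with $\psi=n^{-1/2}\vartheta$, where $\vartheta$ is the cutoff of Section II D and $n$ is large. At each step take the scale so small that the error in (A9) is at most $1/n$ and the normalizing constant is within $1/10n$ of one.

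The resulting profile $\chi_0$ has $\alpha\in[3/4,1]$ and $\sup|\mathcal E_{\chi_0}|\le C$, while

$$\chi_0(0)\ge\tfrac34\big(1+n^{-1/2}\big)^n\to\infty.$$

One further application of (A9), with $\varepsilon$ small enough, gives all the assertions of Lemma 2. ∎
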